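# A Sharp Threshold and a SLLN for the High-dimensional Gaussian Class Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domination number of a class cover catch digraph counts the training points that a class cover classifier must keep. We study it for two Gaussian samples, with sizes of order $n$ and a common but arbitrary covariance, in Euclidean or Hilbert space. When an explicit effective dimension grows faster than $\log\log n$, the fraction of points kept falls from one to zero at a critical separation of the means, which we determine. The accuracy of the basic class cover classifier rises from zero to one at the same place. For fixed distributions the fraction converges almost surely on either side of the threshold. For Brownian paths in $L^2[0,1]$, the critical distance between the starting points is $1-\sqrt3/2$. When the covariance has stable rank much larger than $\log n$, we also find the size of the cover past the threshold. It is first a power of $n$ and then, except at a sequence of boundary values, an explicit constant.

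**Keywords** - class cover problem, catch digraphs, domination, sharp threshold, strong law of large numbers, log-concave measure, high-dimensional classification, functional data

## 1 Introduction

Let $\Omega$ be a separable real Hilbert space of finite or infinite dimension, with norm $|\cdot|$. Suppose we are given *target* points $X_1,\dots,X_N$ and *non-target* points $Y_1,\dots,Y_M$ in $\Omega$. The *covering ball* $B_i$ is the largest open ball about $X_i$ that avoids every $Y_l$. The class cover problem (CCP) asks for as few of the $B_i$ as possible whose union contains all the target points.

Drawing an arc from $i$ to $j$ whenever $X_j\in B_i$ produces the *class cover catch digraph*, whose minimum dominating sets are the solutions of the CCP. We take the $X_i$ and $Y_l$ from two independent i.i.d. sequences with laws $F$ and $G$, and write $\Gamma_{N,M}$ for the domination number. Thus $\Gamma_{N,M}/N$ is the fraction of the target class that has to be stored.

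To build a classifier, solve the CCP once with each class as the target, and let $C_X$ and $C_Y$ be the unions of the chosen balls. The basic rule $g$ assigns $C_X\setminus C_Y$ to the first class, assigns $C_Y\setminus C_X$ to the second, and makes no decision elsewhere [DW02]. Refinements appear in [PMDS03].

The problem goes back to Cannon and Cowen [CC00]. For uniform data on an interval, Priebe, DeVinney and Marchette [PDM01] found the law of $\Gamma_{N,M}$, and DeVinney and Wierman [DW02] proved that
$$\frac{\Gamma_{\lfloor an\rfloor,n}}{n}\to\frac{a(13a+12)}{3(a+1)(3a+4)}\quad a.s.$$
They named high-dimensional data as a main direction for further work. General densities on an interval were treated in [WX08], and a central limit theorem was proved in [XW09]. Ceyhan, Wierman and Xiang [CWX21] obtained laws of large numbers in the plane and in higher fixed dimension by subadditivity. These results do not say how different two high-dimensional classes must be before the cover is smaller than the data. That is the question answered here.

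The obstacle is related to *hubness*: in high dimension a few points are the nearest neighbors of most others. For a single distribution this was studied in [NRT83] and [RNI10]. Distance-based classification with fixed sample sizes and growing dimension was studied in [HMN05], and near-perfect classification of functional data in [DH12].

## 2 Gaussian CCP

Let $G=\mathcal N(0,\Sigma)$ and $F=\mathcal N(b\mu,\Sigma)$, where $\mu\ne0$ and $b\ge0$. The eigenvalues $\lambda_j$ of $\Sigma$ are assumed positive and summable. Coordinates, such as $\mu_j$, refer to an orthonormal eigenbasis. The space, $\Sigma$, $\mu$ and $b$ may all depend on $n$. We put $L=\log n$, with $n\ge3$, and usually omit the index $j$ inside sums.

For $\tau,t>0$ and each $j$, set
$$s=\frac{\lambda}{\lambda+\tau},\qquad v=\frac{\lambda}{t+s\lambda},\qquad u=sv,$$
and define
$$A(\tau,t)=\sum\mu^2(1-s)\big(1+(1-s)v\big),$$
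$$W(\tau,t)=\sum\big[\lambda(1-v)+\tau\log(1-s)-t\log(1-u)\big]+2(\tau-t)L .$$
The *critical separation* $b_n$ is given by
$$b_n^2=\inf_{\tau>0}\ \sup_{t>0}\ \frac{W(\tau,t)}{A(\tau,t)}. \tag{1}$$
On the diagonal $\tau=t=r$, write $\chi=s(1-s)\le\frac14$. Then $v=s/(1-\chi)$ and $1-u=(1-s)/(1-\chi)$, so
$$A(r,r)=r\sum\frac{\mu^2}{(\lambda+r)(1-\chi)},\qquad W(r,r)=r\sum\Big[\frac{\chi}{1-\chi}+\log(1-\chi)\Big]. \tag{2}$$
The last summand lies between $\chi^2/2$ and $\chi^2$.

Let $\omega(x)=-x-\log(1-x)$. With $s=\lambda/(\lambda+r)$, put
$$V(r)=\sum s^2,\qquad h(r)=\sum s^2(1-s)^2 .$$
The sum $\sum\omega(s)$ decreases in $r$ from $\infty$ to $0$, with derivative $-V(r)/r$. Let $r_n$ be the point at which it equals $2L$. The *effective dimension* is $h_n=h(r_n)$, a smoothed count of the eigenvalues near $r_n$. Since $\omega(s)\ge s^2/2$, we have $h_n\le4L$.

Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise, and $\asymp$ means equality up to such constants.

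**Lemma 1.** *The number $b_n$ is positive and finite. The function $b_n^2A-W$ has a unique stationary point $(\tau_n,t_n)$, and it vanishes there. Moreover $\tau_n\asymp t_n\asymp r_n$,*
$$b_n^2\sum\frac{\mu^2}{\lambda+r_n}\asymp h_n,\qquad\text{and}\qquad \frac{W(\tau_n,\tau_n)}{A(\tau_n,\tau_n)}\le b_n^2\le\frac{W(t_n,t_n)}{A(t_n,t_n)}. \tag{3}$$

The proof is in Section 5.4. The width of the transition is governed by
$$\sigma_n^2=\sum\big[2\lambda^2(1-v)^2+4b_n^2\lambda\mu^2v^2(1-s)^2\big],\qquad\text{evaluated at }(\tau_n,t_n).$$

## 3 Main Result

Fix $\Lambda\ge1$. Throughout, the sample sizes $N$ and $M$ lie in $[n/\Lambda,\Lambda n]$, and maxima over $N,M$ refer to this range.

**Theorem 1.** *For $0<\varepsilon<1$ there are $c,C$, depending only on $\varepsilon$ and $\Lambda$, for which (i) and (ii) hold for all $\Sigma$, $\mu$ and $n$.*

*(i) If $b\le(1-\varepsilon)b_n$, then $E\max_{N,M}(1-\Gamma_{N,M}/N)\le C(\log n)^Ce^{-ch_n}$.*

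*(ii) If $b\ge(1+\varepsilon)b_n$, then $E\max_{N,M}\Gamma_{N,M}/N\le C(\log n)^Ce^{-ch_n}$.*

*(iii) Suppose that $F$ and $G$ do not depend on $n$ and that $h_n/\log\log n\to\infty$. Then for $a\in(0,\infty)$, almost surely,*
$$\lim_{n\to\infty}\frac{\Gamma_{\lfloor an\rfloor,n}}{n}=\begin{cases}a&\text{if }\limsup b/b_n<1,\\ 0&\text{if }\liminf b/b_n>1.\end{cases}$$

*(iv) If $\sigma_n/(r_n\log\log n)\to\infty$ and $(b^2-b_n^2)A(\tau_n,t_n)/\sigma_n\to x\in\mathbb R$, then $\Gamma_{N,M}/N\to\Phi(-x)$ in probability, where $\Phi$ is the standard normal distribution function.*

In contrast with the one-dimensional law, the limiting fraction does not depend on the ratio of the class sizes. The same threshold decides whether the classifier works.

**Corollary 1.** *Suppose $h_n/\log\log n\to\infty$, and build $g$ from any minimum covers. The probability that $g$ gives the correct label to a new observation from either class tends to $0$ if $\limsup b/b_n<1$, and to $1$ if $\liminf b/b_n>1$.*

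Formula (1) has a simple limit in several important cases.

**Corollary 2.** *In $\Omega=L^2[0,1]$, let the non-target points be standard Brownian paths started at $0$, and the target points standard Brownian paths started at $b\ge0$. Then for $a\in(0,\infty)$, almost surely,*
$$\lim_{n\to\infty}\frac{\Gamma_{\lfloor an\rfloor,n}}{n}=\begin{cases}a&\text{if }b<1-\sqrt3/2,\\ 0&\text{if }b>1-\sqrt3/2.\end{cases}$$

For every $b>0$ these classes can be told apart without error by the value at time zero. Nevertheless, for small $b$ the cover keeps nearly every path.

Call a sequence of covariances *diffuse* if the stable rank $\operatorname{tr}\Sigma^2/\|\Sigma\|^2$ grows faster than $\log n$. An example is $\Sigma=I_d$ with $d/\log n\to\infty$.

**Corollary 3.** *(i) In the diffuse case, $h_n\asymp\log n$ and*
$$b_n^2|\mu|^2\sim2(\sqrt3-\sqrt2)\sqrt{\log n\,\operatorname{tr}\Sigma^2}.$$
*(ii) If $\Sigma=I_d$ and $d=o(\log n)$, then $h_n\asymp d\,n^{-4/d}$ and $b_n^2|\mu|^2\sim\frac12d\,n^{-4/d}$.*

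In particular, more data can be harmful. Take $\Sigma=I_d$ and $b^2|\mu|^2=d^{3/4}$, with $d\to\infty$. The classifier succeeds when $1\ll\log n\ll d^{1/2}$, fails when $d^{1/2}\ll\log n\ll d$, and succeeds again when $n=\lceil d^{d/8}\rceil$.

In the diffuse case we can follow the optimum past the threshold.

**Theorem 2.** *In the diffuse case, suppose $b^2|\mu|^2/\sqrt{\log n\,\operatorname{tr}\Sigma^2}\to\gamma<\infty$, and put $\theta=\sqrt3-\gamma/2$. The following limits hold in probability.*

*(i) If $\theta>\sqrt2$, then $\Gamma_{N,M}/N\to1$.*

*(ii) If $-1\le\theta\le\sqrt2$, then $\log\Gamma_{N,M}/\log n\to\frac19\big(\sqrt2\,\theta+\sqrt{3-\theta^2}\big)^2$.*

*(iii) If $\theta<-1$ and $2/(\theta^2-1)$ is not an integer, then $\Gamma_{N,M}\to\lceil2/(\theta^2-1)\rceil$.*

## 4 Sketch of Proof

A target point that lies in no other covering ball must be a center in every cover. At the other extreme, points that lie in very many balls can be covered by a small random selection of balls. We show that nearly all points are of one of these two kinds.

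Whether a point $y$ is caught depends on two nested extremes: a minimum over the $Y_l$, which sets each radius, and a maximum over the $X_i$. Once the radii are replaced by deterministic ones, each is the sample maximum of a concave function under a log-concave law. For such a maximum the Chernoff bound is accurate up to a power of $\log n$ in the sample size, in every dimension. This gives a deterministic function $\Psi(y)$ whose sign decides the fate of $y$. This step applies to arbitrary log-concave classes.

For Gaussian classes the two Laplace transforms are explicit, and $\tau$ and $t$ are their parameters. At $b=b_n$ the averaged transform has a saddle point with value zero. We show that $\Psi(y)$ is close to a single quadratic polynomial in $y$ evaluated at that point. After normalization, changing $b^2$ by a factor $1+\delta$ moves the mean of this polynomial by order $\delta h_n$, while its standard deviation is $O(\sqrt{h_n})$. Convexity in $b$ then carries the conclusion to all separations.

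## 5 Proof

### 5.1 Quantiles of Concave Functions

A probability measure $P$ on $\Omega$ is *log-concave* if $P(\rho S+(1-\rho)S')\ge P(S)^\rho P(S')^{1-\rho}$ for compact $S,S'$ and $0<\rho<1$. Gaussian measures are log-concave, and log-concave measures have finite second moments [Bor74]. For $K>0$ define
$$T_K(f;P)=\inf_{t>0}\ 2t\Big[K+\log\int e^{f/2t}\,dP\Big].$$
By Hölder's inequality, the expression being minimized is jointly convex in $(f,t)$. Hence $T_K$ is convex and nondecreasing in $f$. It also commutes with adding constants.

**Lemma 2.** *If $P$ is log-concave, $f$ is continuous and concave, and $K\ge5$, then $T=T_K(f;P)$ is finite and*
$$P(f>T)\le e^{-K},\qquad P(f\ge T)\ge K^{-2}e^{-K}.$$

*Proof:* The first bound is Markov's inequality, and it implies $T>-\infty$. For the second, let $Q(w)=\sup\{x:P(f\ge x)\ge e^{-w}\}$ for $w>0$. This function is nondecreasing, and log-concavity applied to the sets $\{f\ge x\}$ shows that it is concave. Also $P(f\ge Q(w))\ge e^{-w}$, and $f$ has the law of $Q(\mathcal E)$ with $\mathcal E$ standard exponential.

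Put $K'=K+2\log K$, so that $K\le K'-1-\log K'$. Choose $q\ge0$ such that $Q(w)\le Q(K')+q(w-K')$ for all $w$. If $q>0$, the choice $2t=qK'/(K'-1)$ gives
$$T\le Q(K')+2t\,[K-(K'-1)+\log K']\le Q(K').$$
If $q=0$, letting $t\to0$ gives the same bound. Thus $P(f\ge T)\ge e^{-K'}$. □

For linear $f$, comparisons of this kind appear in [BC24]. Describing a large sample by a level set of the Cramér transform goes back to [DFM92], and Laplace transform estimates for the mass of a ball are standard in source coding [DK02].

### 5.2 Reduction to a Deterministic Function

In this subsection $F$ and $G$ are arbitrary log-concave laws, and $G$ has no atoms. Define
$$R_K(x)^2=-T_K(-|x-\cdot|^2;G),\qquad \Psi_{K',K}(y)=T_{K'}\big(R_K(\cdot)^2-|\cdot-y|^2;F\big).$$
We have $0\le R_K(x)^2\le\int|x-z|^2G(dz)$. The function $|x|^2-R_K(x)^2=T_K(2\langle x,\cdot\rangle-|\cdot|^2;G)$ is convex and locally bounded. Therefore $R_K(x)^2-|x-y|^2$ is concave and continuous in $x$, and Lemma 2 applies in both definitions.

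**Proposition 1.** *Let $n$ be large in terms of $\Lambda$, and let $8\log L\le\kappa\le L/2$. Put*
$$\mathcal A=\{y:\Psi_{L+\kappa,L-\kappa}(y)<0\},\qquad\mathcal B=\{y:\Psi_{L-\kappa,L+\kappa}(y)\le0\}.$$
*There is a random variable $Z\ge0$ with $EZ\le C(\Lambda)e^{-\kappa/4}$ such that, simultaneously for all $N,M$,*
$$F(\mathcal A)-Z\le\Gamma_{N,M}/N\le F(\mathcal B)+Z .$$

*Proof:* Constants here may depend on $\Lambda$. For any fixed set $S$, Doob's inequality gives
$$E\max_N\big|\#\{j\le N:X_j\in S\}-NF(S)\big|\le C\sqrt n\le Cne^{-\kappa}.$$
It therefore suffices to compare $\Gamma_{N,M}$ with the numbers of target points in $\mathcal A$ and $\mathcal B$.

By Lemma 2, the closed ball of radius $R_{L-\kappa}(x)$ about $x$ has $G$-mass at least $e^{\kappa}/(nL^2)\ge L^6/n$. Outside an event of probability $C/n$, the radius of $B_i$ is thus at most $R_{L-\kappa}(X_i)$ for all $i\le\Lambda n$ and all $M$. For $y\in\mathcal A$, Lemma 2 also gives
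$$F\{x:|x-y|<R_{L-\kappa}(x)\}\le e^{-\kappa}/n. \tag{4}$$
Consider the pairs of distinct indices $i,j\le\Lambda n$ with $X_j\in\mathcal A$ and $|X_i-X_j|<R_{L-\kappa}(X_i)$. Their expected number is at most $Cne^{-\kappa}$. A target point of $\mathcal A$ that occurs in no such pair lies only in its own ball. This proves the lower bound.

For the upper bound, let $k=\lceil ne^{-\kappa/4}\rceil\le n/\Lambda$. If $y\notin\mathcal B$, Lemma 2 gives
$$F\{x:|x-y|<R_{L+\kappa}(x)\}\ge e^{\kappa}/(nL^2)\ge e^{3\kappa/4}/n .$$
One of $X_1,\dots,X_k$ falls in this set, except with probability $\exp(-e^{\kappa/2})$. Let $X_i$ be the first that does. The open ball of radius $R_{L+\kappa}(X_i)$ about it has $G$-mass at most $e^{-\kappa}/n$. Except with probability $\Lambda e^{-\kappa}$, this ball avoids every $Y_l$ with $l\le\Lambda n$, and then $y\in B_i$ for every $M$.

Apply this to $y=X_j$ for $k<j\le\Lambda n$. The expected number of failures with $X_j\notin\mathcal B$ is at most $Cne^{-\kappa/2}$. A cover is obtained from $B_1,\dots,B_k$, the balls centered at these failures, and the balls centered at target points in $\mathcal B$. □

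### 5.3 The Gaussian Integrals

We return to the model of Section 2, now allowing $b$ to be any real number. Write $x=b\mu+\xi$ and $y=b\mu+\eta$. Integrating coordinate by coordinate gives
$$R_K(x)^2-|x-y|^2=\sup_{\tau>0}\,[\varphi_\tau(x)-2\tau K],$$
$$\varphi_\tau(x)=\sum\big[\tau\log(1+\lambda/\tau)+(1-s)(b\mu+\xi)^2-(\xi-\eta)^2\big]. \tag{5}$$
The function $\varphi_\tau$ is nondecreasing in $\tau$. For fixed $\xi,\eta$ it is convex in $b$. By the monotonicity and convexity of $T_{K'}$,
$$b\mapsto\Psi_{K',K}(b\mu+\eta)\ \text{ is convex for each fixed }\eta, \tag{6}$$
where $F$ varies with $b$ as well.

A second Gaussian integration shows that $U(\tau,t):=2t\log\int e^{\varphi_\tau/2t}dF+2(t-\tau)L$ equals
$$2(t-\tau)L+\sum\big[t\log(1-u)-\tau\log(1-s)+(1-s)b^2\mu^2-\eta^2+v(\eta+(1-s)b\mu)^2\big].$$
Its mean over $\eta\sim\mathcal N(0,\Sigma)$ is $\bar U=b^2A-W$.

Write $\partial_1,\partial_2$ for derivatives in $\tau,t$. The series may be differentiated termwise, because $\sum\lambda$, $\sum\mu^2$ and $\sum\eta^2$ are finite. From $\partial_1s=-s^2/\lambda$, $\partial_1v=u^2/\lambda$ and $\partial_2v=-v^2/\lambda$, we obtain
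$$\begin{aligned}\partial_1U&=-2L+\sum\big[\omega(s)+s^2(1-u)+(u\eta+(s+u-su)b\mu)^2/\lambda\big],\\ \partial_2U&=2L-\sum\big[\omega(u)+v^2(\eta+(1-s)b\mu)^2/\lambda\big].\end{aligned} \tag{7}$$
Note that $s^2(1-u)=tsu/\lambda$ and $s+u-su=u(1+t/\lambda)$. Since $s$ and $u$ decrease in $\tau$, every term in the first sum is nonincreasing in $\tau$. Keeping only the derivative of $\omega(s)$ there, and differentiating the second line exactly, gives
$$\partial_1^2U\le-\frac{V(\tau)}{\tau},\qquad \partial_2^2U=\frac1t\sum\Big[u^2+2v^2(1-u)\frac{(\eta+(1-s)b\mu)^2}{\lambda}\Big]>0. \tag{8}$$
The same two inequalities hold for $\bar U$.

### 5.4 The Saddle Point

*Proof of Lemma 1:* **Existence.** Fix $b\ge0$. By (7), $\partial_2\bar U$ increases from $-\infty$ to $2L$ as $t$ runs over $(0,\infty)$. So $\bar U(\tau,\cdot)$ has a unique minimizer $t(\tau)$, which is differentiable in $\tau$. The derivative of $\bar U(\tau,t(\tau))$ is at least $-2L+\omega(s_1)$, which is positive for small $\tau$. On the other hand, $\bar U(\tau,t(\tau))\le\bar U(\tau,1)\to-\infty$ as $\tau\to\infty$. Hence $\bar U$ has a stationary point.

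By (8), this point is a saddle point, it is unique, and the Hessian there has negative determinant. The implicit function theorem shows that the saddle value is continuous in $b$. At $b=0$ the value is negative, because $\bar U(\tau,\tau)=-W(\tau,\tau)<0$ for every $\tau$. It tends to infinity with $b$, because it is at least
$$\min_t[-W(1,t)]+b^2\sum\mu^2/(\lambda+1).$$
Choose $b>0$ for which the value is zero, and call the saddle point $(\tau,t)$. Then
$$\bar U(r,t)\le0\le\bar U(\tau,r)\qquad\text{for all }r>0 .$$
These inequalities show that $b$ is the number $b_n$ of (1). Taking $r=t$ in the first and $r=\tau$ in the second gives the two-sided inequality in (3).

**The parameters are comparable.** Put $\rho=\tau/t$ and $\Delta=1-s+\rho s^2$. Then
$$v=\rho s/\Delta,\qquad 1-u=(1-s)/\Delta,\qquad\lambda(v-1)=\tau s(\rho s-1)/\Delta. \tag{9}$$
At the saddle point, $\bar U-\tau\partial_1\bar U-t\partial_2\bar U=0$. The terms containing $L$ cancel in this expression. By (7), the part of each summand that does not involve $\mu$ is
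$$\lambda(v-1)+\tau\big(s-s^2(1-u)-u^2\big)+t(v^2-u).$$
The coefficient of $b^2\mu^2$ in $\bar U$ is $\alpha=\tau(\lambda+t)/(\lambda^2+\lambda t+\tau t)$. It is homogeneous of degree zero in $(\lambda,\tau,t)$, so it contributes $\partial_\lambda(\lambda\alpha)$. Substituting (9), we find
$$0=\sum\frac{b_n^2\mu^2\tau^2t(2\lambda+t)}{(\lambda^2+\lambda t+\tau t)^2}+\sum\frac{\tau s^2}{\Delta^2}\Big[2\rho-3+s\big(4-(4\rho+1)s+\rho(\rho+1)s^2\big)\Big]. \tag{10}$$
The inner quadratic in $s$ has discriminant $1-8\rho$. If $\rho\ge3/2$, every term of the second sum would be positive and the first sum nonnegative. Hence $\tau<3t/2$.

Next, Taylor's formula in the first variable, together with (8) and (2), gives
$$\int_\tau^t(t-r)\frac{V(r)}r\,dr\le-\bar U(t,t)\le W(t,t)\le t\,h(t)\le t\,V(t). \tag{11}$$
If $\tau<t$, the left side is at least $tV(t)(\log(t/\tau)-1)$. Thus $t\le e^2\tau$, and $t\asymp\tau$.

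**Orders of magnitude.** Multiplying $r$ by a bounded factor changes each of $V(r)$, $h(r)$ and $\sum\mu^2/(\lambda+r)$ by a bounded factor. From now on write $V=V(\tau)$ and $h=h(\tau)$. By (9), $\Delta\asymp1$, $v\asymp s$ and $u\asymp s^2$. The two-sided inequality in (3), with (2) and (11), now gives
$$b_n^2\sum\frac{\mu^2}{\lambda+\tau}\asymp h,\qquad b_n^2A(\tau,t)\asymp\tau h,\qquad(\rho-1)^2V\le Ch. \tag{12}$$
Since $s^2/\lambda=s/(\lambda+\tau)$, (7) also gives
$$\partial_1A\ge0,\qquad b_n^2\big(|\partial_1A|+|\partial_2A|\big)\le Ch\max_js_j. \tag{13}$$
The stationarity equations read
$$2L=\sum\big[\omega(s)+s^2(1-u)+u^2\big]+b_n^2\partial_1A=\sum\big[\omega(u)+v^2\big]-b_n^2\partial_2A. \tag{14}$$
The first implies $0\le2L-\sum\omega(s)\le CV$. Therefore $r_n\le\tau$, $h\le V\le4L$, and
$$V\log(\tau/r_n)\le\int_{r_n}^\tau V(r)\,\frac{dr}r\le CV .$$
So $\tau\asymp r_n$ and $h\asymp h_n$, and (12) completes the proof. □

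### 5.5 Fluctuations at the Saddle Point

We keep the notation $(\tau,t)=(\tau_n,t_n)$. Unless arguments are shown, $U$, $\bar U$ and their derivatives are evaluated at this point. Let $b$ be real with $b^2=(1+\delta)b_n^2$ and $|\delta|\le1$. Put $h'=b_n^2A(\tau,t)/\tau\asymp h$. Since $\bar U=b^2A-W$, Lemma 1 and (13) give
$$\bar U=\tau\delta h',\qquad|\partial_1\bar U|+|\partial_2\bar U|\le C|\delta|h. \tag{15}$$

**Lemma 3.** *For $\eta\sim\mathcal N(0,\Sigma)$, $x>0$ and $i=1,2$,*
$$P(|U-\bar U|\ge\tau x)\le2e^{-c\min(x,\,x^2/h)},\qquad P(|\partial_iU-\partial_i\bar U|\ge x)\le2e^{-c\min(x,\,x^2/V)}.$$
*Also $\sigma_n^2\le C\tau^2h$. Finally, for an absolute constant $c_1>0$, with probability at least $1-e^{-cV}$,*
$$\partial_2^2U(\tau,r)\ge c_1V/t\qquad\text{for all }r\in[t/2,2t]. \tag{16}$$

*Proof:* Write $\eta_j=\sqrt{\lambda_j}\,\zeta_j$ with independent standard normal $\zeta_j$. Each centered variable has the form $\sum[p(\zeta^2-1)+q\zeta]$, with the following coefficients.

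| Variable | $p$ | $q$ |
|---|---|---|
| $(U-\bar U)/\tau$ | $s(\rho s-1)/\Delta$ | $2bv(1-s)\mu\sqrt\lambda/\tau$ |
| $\partial_1(U-\bar U)$ | $u^2$ | $2bu(s+u-su)\mu/\sqrt\lambda$ |
| $\partial_2(U-\bar U)$ | $-v^2$ | $-2bv^2(1-s)\mu/\sqrt\lambda$ |

In every row, $|p|\le C$ and $q^2\le Cb_n^2\mu^2/(\lambda+\tau)$, so $\sum q^2\le Ch$. In the last two rows, $\sum p^2\le CV$. In the first row, $\rho s-1=(\rho-1)s-(1-s)$, so (12) gives $\sum p^2\le Ch$. This bounds $\sigma_n^2$, which is the variance of $U$ at $b=b_n$. The tail bounds follow by Chernoff's method from
$$\log Ee^{z[p(\zeta^2-1)+q\zeta]}=-zp-\tfrac12\log(1-2zp)+\frac{z^2q^2}{2(1-2zp)},\qquad 2zp<1. \tag{17}$$

For (16), separate the cases $u\ge\frac12$ and $u<\frac12$ in (8). For $r\in[t/2,2t]$ this gives
$$t\,\partial_2^2U(\tau,r)\ge c\sum s^2\min\big\{1,(\zeta+(1-s)b\mu/\sqrt\lambda)^2\big\}.$$
The summands are independent, lie in $[0,1]$, and do not depend on $r$. Their total mean is at least $P(|\zeta_1|\ge1)V$. The Chernoff lower tail bound finishes the proof. □

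**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le\log L\le\kappa\le L/2$, and put $J=|\partial_1U|+|\partial_2U|+2\kappa$. If $J\le c_0V$ and (16) holds, then for all $K,K'\in[L-\kappa,L+\kappa]$,*
$$|\Psi_{K',K}(y)-U|\le C\tau(\kappa+J^2/V).$$

*Proof:* Let $\tilde U(r,r')=U(r,r')+2r'(K'-L)-2r(K-L)$. At $(\tau,t)$ it differs from $U$ by at most $C\tau\kappa$, and both of its partial derivatives there have absolute value at most $J$.

Using only the value $\tau$ in the supremum in (5) gives $\Psi_{K',K}(y)\ge\inf_r\tilde U(\tau,r)$. For small $c_0$, (16) forces the minimum of this convex function into $[t/2,2t]$. It is therefore at least $\tilde U(\tau,t)-C\tau J^2/V$.

For the other direction, put $z_k=kt/L$. Since $\varphi_r$ is nondecreasing in $r$ and $K\le3L/2$,
$$\sup_{r>0}\,[\varphi_r-2rK]\le3t+\sup_{k\ge1}\,[\varphi_{z_k}-2z_kK].$$
Using the value $t$ in the definition of $T_{K'}$, we get
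$$\Psi_{K',K}(y)\le3t+2t\log\sum_{k\ge1}\exp\big(\tilde U(z_k,t)/2t\big).$$
By (8), $\tilde U(\cdot,t)$ is concave, with second derivative at most $-cV/\tau$ on $[\tau/2,2\tau]$. For small $c_0$, its maximum $U^*$ is thus at most $\tilde U(\tau,t)+C\tau J^2/V$, and its slope beyond $2\tau$ is at most $-cV$.

At most $3L$ of the $z_k$ lie in $(0,2\tau]$. The later terms of the sum decrease geometrically with ratio at most $e^{-cV/L}$, and $V\ge J/c_0\ge1$. The sum is therefore at most $CLe^{U^*/2t}$. Since $\log L\le\kappa$, the claim follows. □

### 5.6 Proof of Theorem 1

Let $\delta_1=\min(\varepsilon,\delta_0)$, where $\delta_0$ is a small absolute constant, and put $\kappa=\delta_1^2h\le L/2$. If $\kappa<8\log L$, or if $n$ is bounded in terms of $\Lambda$, then (i) and (ii) are trivial for large $C$. Assume otherwise.

Take $b^2=(1\pm\delta_1)b_n^2$. By (15) and Lemma 3, outside an event of probability $Ce^{-c\delta_1^2h}$, condition (16) holds and
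$$|U-\bar U|\le\tau\delta_1h'/4,\qquad J\le C\delta_1\sqrt{hV}\le c_0V .$$
Lemma 4 then gives
$$|\Psi_{K',K}(y)/\tau\mp\delta_1h'|\le\delta_1h'/4+C\delta_1^2h<\delta_1h'$$
for all $K,K'\in[L-\kappa,L+\kappa]$.

Put $b_\pm=b_n\sqrt{1\pm\delta_1}$. Except on a set of $\eta$ of probability $Ce^{-c\delta_1^2h}$, the convex function (6) is negative at $-b_-$ and at $b_-$, and positive at $b_+$. It is then negative on $[0,b_-]$ and positive on $[b_+,\infty)$. Hence
$$1-F(\mathcal A)\le Ce^{-c\delta_1^2h}\ \text{ if }b\le(1-\varepsilon)b_n,\qquad F(\mathcal B)\le Ce^{-c\delta_1^2h}\ \text{ if }b\ge(1+\varepsilon)b_n. \tag{18}$$
Proposition 1 now proves (i) and (ii).

For (iii), apply (i) or (ii) at $n=2^k$ with $\Lambda=2\max(a,1/a)$. For large $k$, the maximum includes all sample sizes $(\lfloor an'\rfloor,n')$ with $2^k\le n'<2^{k+1}$. The bounds are summable in $k$, because $h_{2^k}/\log k\to\infty$. So the maxima tend to zero almost surely.

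For (iv), take $\kappa=8\log L=o(\sigma_n/\tau)$. Since $\sigma_n/\tau\le C\sqrt h$, we have $h\to\infty$ and $\delta=O(h^{-1/2})$. By (15) and Lemma 3, $J/\sqrt V$ is bounded in probability and (16) holds with probability tending to one. Lemma 4 shows that $(\Psi_{K',K}(y)-U)/\sigma_n\to0$ in probability, uniformly in $K,K'$.

By hypothesis $\bar U/\sigma_n\to x$, and $\operatorname{Var}U\sim\sigma_n^2$ because $b/b_n\to1$. The quadratic coefficients of $U/\sigma_n$ are uniformly $O(\tau/\sigma_n)=o(1)$. By (17), $(U-\bar U)/\sigma_n$ is asymptotically standard normal. Thus $F(\mathcal A)$ and $F(\mathcal B)$ both tend to $\Phi(-x)$, and Proposition 1 applies. □

### 5.7 Proofs of the Corollaries

*Proof of Corollary 1:* The reflection $z\mapsto b\mu-z$ exchanges $F$ and $G$, so the two covers can be treated alike. Below the threshold, the radius bound in the proof of Proposition 1, together with (4) and (18), gives $EF(\bigcup_iB_i)\to0$. A new point therefore misses the cover of its own class with probability tending to one.

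Above the threshold we use the sample compression argument of [LW86] and [MS02]. Fix $\epsilon,\epsilon'>0$. With probability tending to one, $\Gamma_{N,M}\le\epsilon'n$. The set $C_X$ is then determined by its centers and their nearest non-target points, that is, by two index sets of size at most $\epsilon'n$.

Fix two such index sets and condition on the points they name. The union they determine may have $F$-mass below $1-\epsilon$ while containing all other $X_i$, or $G$-mass above $\epsilon$ while containing no other $Y_l$. The probability of this is at most $2(1-\epsilon)^{n/\Lambda-\epsilon'n}$. For small $\epsilon'$, the union bound over index sets tends to zero. Hence $F(C_X)\to1$ and $G(C_X)\to0$ in probability, and symmetrically for $C_Y$. □

*Proof of Corollary 2:* Here $\mu$ is the constant function $1$. The Karhunen–Loève basis $\sqrt2\sin((j-\frac12)\pi\,\cdot)$ gives $\lambda_j=((j-\frac12)\pi)^{-2}$ and $\mu_j^2=2\lambda_j$. With $x_j=(j-\frac12)\pi\sqrt r$, we have $s_j=1/(1+x_j^2)$, so our sums are Riemann sums as $r\to0$.

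Both $\sum\omega(s)$ and $h(r)$ are of order $r^{-1/2}$. Hence $r_n\to0$ and $h_n\asymp\log n$. From (2),
$$A(r,r)\sim\frac{2\sqrt r}\pi\int_0^\infty\frac{1+x^2}{1+x^2+x^4}\,dx=\frac{2\sqrt r}{\sqrt3},$$
$$W(r,r)\sim\frac{\sqrt r}\pi\int_0^\infty\Big[\frac{x^2}{1+x^2+x^4}+\log\frac{1+x^2+x^4}{(1+x^2)^2}\Big]dx=\sqrt r\Big(\frac1{2\sqrt3}+\sqrt3-2\Big).$$
We used that $1/(1+x^2+x^4)$ and $x^2/(1+x^2+x^4)$ each integrate to $\pi/(2\sqrt3)$, and that $\int_0^\infty\log\frac{x^2+z^2}{x^2+1}\,dx=\pi(z-1)$ for $z=e^{\pm i\pi/6}$. By (3),
$$b_n^2\to\tfrac74-\sqrt3=(1-\sqrt3/2)^2 .$$
Theorem 1(iii) completes the proof. □

*Proof of Corollary 3:* (i) Let $S=\operatorname{tr}\Sigma^2$. For $r$ of order $\sqrt{S/L}$ we have $\max_js_j\to0$ and $\sum\omega(s)\sim S/(2r^2)$. Thus $r_n\sim\frac12\sqrt{S/L}$ and $h_n\sim4L$. At the saddle point, $s\sim\lambda/\tau$ and $v\sim\lambda/t$ uniformly in $j$. By (13) and (14),
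$$2L\sim\frac{3S}{2\tau^2}\sim\frac S{t^2}.$$
Then (10) gives $b_n^2|\mu|^2\sim S(3/\tau-2/t)\sim2(\sqrt3-\sqrt2)\sqrt{LS}$.

(ii) Here $r_n\to0$, so $s,u,v\to1$ and $h=o(d)$. Also $1-s\sim\tau$ and $1-u\sim t$. Equations (13) and (14) give
$$2L/d=\log(1/\tau)+o(1)=\log(1/t)+o(1).$$
Hence $\tau\sim t\sim n^{-2/d}$, and the claims follow from (2) and (3). □

## 6 Extension Past the Threshold

We prove Theorem 2. Part (i) follows from Theorem 1 and Corollary 3. We write w.h.p. for "with probability tending to one".

Let $S=\operatorname{tr}\Sigma^2$, $w=\sqrt{LS}$, $\epsilon_n=(L\|\Sigma\|^2/S)^{1/8}\to0$, and $X_i=b\mu+\xi_i$. Call a family of vectors $(z_i)$ *regular* if, for all $i,j$,
$$|\langle z_i,\Sigma z_j\rangle-S\,\mathbf 1_{i=j}|\le\epsilon_nS\qquad\text{and}\qquad|\langle b\mu,z_i\rangle|\le\epsilon_nw .$$
For two independent $\mathcal N(0,\Sigma)$ vectors, Gaussian tail bounds make these quantities $O(\epsilon_n^4S)$ and $O(\epsilon_n^2w)$, except with probability $n^{-3}$. So the family of all the $\xi_i$ and $Y_l$ is regular w.h.p.

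Define
$$f_0(z)=\frac{|z|^2-\operatorname{tr}\Sigma}{2w},\qquad f_1(x,z)=\frac{\langle x,z\rangle}{\sqrt2\,w},\qquad m(x,z)=\sqrt2f_1(x,z)-f_0(z).$$
Fix $k$ and any sequence of regular families $x_1,\dots,x_k$, and let $z\sim\mathcal N(0,\Sigma)$. Put $\mathbf f=(f_0(z),f_1(x_1,z),\dots,f_1(x_k,z))$. Since $L\|\Sigma\|/w\to0$, (17) gives $L^{-1}\log Ee^{L\mathbf a\cdot\mathbf f}\to|\mathbf a|^2/4$ for every $\mathbf a\in\mathbb R^{k+1}$. By the Gärtner–Ellis theorem [DZ98], $\mathbf f$ satisfies a large deviation principle with speed $\log n$ and rate function $|\cdot|^2$. The resulting estimates are uniform over regular families, because the sequence was arbitrary. In particular, $P(m(x_1,z)\ge r)=n^{-r^2/3+o(1)}$ for fixed $r>0$.

When the sample is regular, we have, uniformly in the indices,
$$\begin{aligned}|X_i-X_j|^2&=|\xi_i|^2+\operatorname{tr}\Sigma-2w\,m(\xi_i,\xi_j),\\|X_i-Y_l|^2&=|\xi_i|^2+\operatorname{tr}\Sigma-2w\,[m(\xi_i,Y_l)-\gamma/2+o(1)].\end{aligned}$$
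Fix a small $\epsilon>0$. W.h.p., $\max_lm(\xi_i,Y_l)\ge\sqrt3-\epsilon$ for every $i$. Call a vector $x$ *wide* if $\max_lm(x,Y_l)\le\sqrt3+\epsilon$. Any one $\xi_i$ is wide w.h.p. We conclude that w.h.p., for all $i\ne j$,
$$X_j\in B_i\ \Longrightarrow\ m(\xi_i,\xi_j)\ge\theta-2\epsilon, \tag{19}$$
$$\xi_i\text{ wide and }m(\xi_i,\xi_j)\ge\theta+2\epsilon\ \Longrightarrow\ X_j\in B_i. \tag{20}$$

**Lower bound in (ii).** Let $p,q\in[0,1]$ solve $p^2+q^2=1$ and $\sqrt2q-p=\theta$. The claimed exponent is $q^2$, and we may assume $q>0$. W.h.p. there are $n^{q^2+o(1)}$ indices $j$ with $f_0(\xi_j)\ge p$. By (19), an arc from $i\ne j$ to such a $j$ requires $f_1(\xi_i,\xi_j)\ge q-\sqrt2\epsilon$. Given a regular $\xi_i$, the number of $j\ne i$ meeting both conditions is binomial with mean at most $n^{3\epsilon}$. So w.h.p. every ball contains at most $n^{4\epsilon}$ of these points, and $\Gamma_{N,M}\ge n^{q^2-5\epsilon}$.

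**Upper bound in (ii).** We may assume $q+3\epsilon<1$. Put $q'=q+2\epsilon$ and $k=\lceil n^{(q+3\epsilon)^2}\rceil$. Select $B_1,\dots,B_k$ and every $B_j$ with $f_0(\xi_j)>p$. W.h.p. these number at most $n^{q^2+O(\epsilon)}$. By (20), they form a cover provided that every $j>k$ has an $i\le k$ with $\xi_i$ wide and $f_1(\xi_i,\xi_j)\ge q'$.

Let $d_l$ be $(\sqrt3+\epsilon+f_0(Y_l))/\sqrt2$ truncated to $[0,2]$. Varadhan's lemma [DZ98] gives
$$E\sum_ln^{-d_l^2}=n^{1-(\sqrt3+\epsilon)^2/3+o(1)},$$
so w.h.p. the sum is at most $n^{-\epsilon}$. Condition on values of $\xi_j$ and the $Y_l$ that are regular and satisfy this bound. For an independent $\xi\sim\mathcal N(0,\Sigma)$, the pair $(f_1(\xi,\xi_j),f_1(\xi,Y_l))$ is centered Gaussian with covariance $(I+o(1))/(2L)$. Hence $P(f_1(\xi,\xi_j)\ge q')=n^{-q'^2+o(1)}$, whereas
$$P\big(f_1(\xi,\xi_j)\ge q',\ \xi\text{ not wide}\big)\le\sum_ln^{-q'^2-d_l^2+o(1)}\le n^{-q'^2-\epsilon+o(1)} .$$
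Each of $\xi_1,\dots,\xi_k$ thus succeeds independently with probability at least $n^{-q'^2-o(1)}$. All of them fail with probability at most $\exp(-n^{c})$, for some $c=c(\epsilon)>0$. A union bound over $j$ completes the proof of (ii).

**Part (iii).** Fix $k\ge1$ and $\theta'<0$. For regular $x_1,\dots,x_k$, the large deviation principle gives
$$P\big(m(x_i,z)<\theta'\text{ for all }i\le k\big)=n^{-\theta'^2k/(k+2)+o(1)}.$$
The exponent is the minimum of $f_0^2+\frac k2\min(0,\theta'+f_0)^2$ over $f_0\in\mathbb R$.

Suppose $\theta^2k/(k+2)>1$, and take $\theta'=\theta+2\epsilon$. W.h.p. $\xi_1,\dots,\xi_k$ are wide, and by (20) and a union bound, $B_1,\dots,B_k$ cover every target point.

Suppose instead that $\theta^2k/(k+2)<1$, and take $\theta'=\theta-2\epsilon$. Given any $k$ regular centers, the probability that no other $\xi_j$ satisfies the displayed event is at most $\exp(-n^c)$ for some $c>0$. There are at most $N^k$ choices of centers, so by (19), w.h.p. no $k$ balls form a cover.

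Since $\theta^2k/(k+2)>1$ exactly when $k>2/(\theta^2-1)$, part (iii) follows. □

## 7 Discussion

For uniform classes on an interval, the class cover keeps a fraction of the data that varies smoothly with the class ratio. For Gaussian classes with a common covariance and $h_n/\log\log n\to\infty$, it keeps nearly all of the data or nearly none, outside a narrow window. By Lemma 1, the change occurs when the regularized squared Mahalanobis distance $b^2\langle\mu,(\Sigma+r_nI)^{-1}\mu\rangle$ is of the order of the effective dimension. This can be far beyond the separation that accurate classification requires. The failure in Corollary 1 concerns the basic rule $g$, and we make no claim about rules that also label points outside both covers.

Several questions remain. The bounds in Theorem 1 do not establish a threshold when $h_n=O(\log\log n)$. Proposition 1 applies to unequal covariances and to other log-concave classes, but we have evaluated $\Psi$ only in the model of Section 2. Finally, we have found the size of the cover past the threshold only in the diffuse case. For Brownian paths, Theorem 1 gives $E\Gamma_{N,M}=O(n^{1-c})$ for each $b>1-\sqrt3/2$, with some $c>0$, and the exact exponent is open.
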